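# SHARP BOUNDS ON THE ROTATION OF THE LEVENBERG–MARQUARDT CORRECTION

Claude

*Autonomous unpublished manuscript*

**Introduction.** The Levenberg–Marquardt method [7], [8] obtains its correction vector by adding a multiple $\lambda$ of the identity to the matrix of the normal equations. Marquardt [8, Theorem 3] proved that, for a symmetric positive definite matrix, the angle $\gamma$ between the correction and the direction of steepest descent decreases to zero as $\lambda$ increases. His theorem gives the sign of the change but not its size. With three or more parameters the correction can also move sideways, and the theorem sets no limit to this motion.

In this paper the decrease of the angle is bounded below in terms of the distance travelled. Let the matrix be symmetric positive definite of order $k\ge2$, and let the direction of the correction describe an arc of length $L$ on the unit sphere while the damping rises from $\lambda$ to $\mu$. We prove that $L<(k-1)\pi/2$ and

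$$\cos\gamma(\lambda)\le\cos\gamma(\mu)\,\cos^{k-1}\frac{L}{k-1}. \tag{1}$$

Marquardt's monotonicity is what remains when the last factor is replaced by 1. For every $k$, equality can be approached at every value of $L$ in this range. We also show that $\gamma$ is convex in $\lambda$, and that the greatest total rotation for condition number at most $\kappa$, over all orders $k$, is $(\log\kappa)/\sqrt{12}$ to within $3/2$.

A weaker form of (1), still stronger than monotonicity, is then proved for all positively homogeneous monotone operators. This covers nonsymmetric matrices with positive semidefinite symmetric part, and corrections confined to a convex cone. For such nonsymmetric matrices the total rotation is again at most $(k-1)\pi/2$, but the coefficient of $\log\kappa$ becomes $1/2$.

**Statement of problem.** Let $A$ be a real matrix of order $k\ge2$, let $g\ne0$, and put $n=k-1$. Unless otherwise stated, $A$ is symmetric positive definite. In least squares $A=P^TP$, where $P$ is the Jacobian, and $g$ points along the negative gradient of the sum of squares. The correction and its direction are

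$$\delta(\lambda)=(A+\lambda I)^{-1}g,\qquad u(\lambda)=\frac{\delta(\lambda)}{\|\delta(\lambda)\|},\qquad u(\infty)=\frac{g}{\|g\|}. \tag{2}$$

We call the pair $(A,g)$ a *problem* and the curve $u$ its *path*. Let $\theta(\lambda,\mu)$ be the angle between $\delta(\lambda)$ and $\delta(\mu)$, and $\gamma(\lambda)$ the angle between $\delta(\lambda)$ and $g$; we set $\theta(\lambda,\infty)=\gamma(\lambda)$ and $\gamma(\infty)=0$. The angular speed and the *rotation* are

$$\sigma(\lambda)=\|u'(\lambda)\|,\qquad L(\lambda,\mu)=\int_\lambda^\mu\sigma(t)\,dt. \tag{3}$$

We seek the sharp relations between $L$, $\gamma$, $k$ and the condition number of $A$.

**Results in current use.** Morrison [10] showed that $\|\delta(\lambda)\|$ decreases, and Marquardt added the theorem on $\gamma$, which is now textbook material [12]. Reinsch [11] showed that $1/\|\delta(\lambda)\|$ is concave, a fact on which trust-region computations rely [9]. Kantorovich's inequality [6] gives $\cos\gamma(0)\ge2\sqrt\kappa/(1+\kappa)$ for condition number $\kappa$. None of these statements concerns the length of the path, and we know of no earlier sharp bound for it.

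The nearest work on lengths is that of Gupta, Balakrishnan and Ramdas [4]. They show that gradient flow on a convex quadratic has worst-case length of order $\min(\sqrt k,\sqrt{\log\kappa})$ times the initial distance. That is a different curve, measured in parameter space. Their lower bound, like Theorem 2 below, uses widely separated eigenvalues.

We shall use *Crofton's formula* [2, Lemma 2.1 and Theorem 3.1]. If $u$ is a smooth curve on the unit sphere and $w$ is a standard normal vector, then the length of $u$ is $\pi$ times the expected number of zeros of $w^Tu$. Combining it with a bound on the number of zeros is an established device [1], [13]. Here a count of degrees gives only $L\le n\pi$. To do better we compare the path with its control polygon, an idea familiar from curve design [3].

**Qualitative analysis of the problem.** When $k=2$ the path is an arc of a great circle, and $L(0,\infty)=\gamma(0)$. For larger $k$, suppose the eigenvalues are far apart. As $\lambda$ passes each of them in turn, one more eigencomponent of $g$ enters the correction. The path is then nearly a spherical polygon with $n$ sides, each perpendicular to the span of those before it. By the spherical theorem of Pythagoras, $\cos\gamma(0)$ is nearly the product of the cosines of the sides. For a given product, the polygon is longest when its sides are equal. This suggests (1); it remains to prove that no other arrangement gives a longer path.

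**Theoretical basis of the bounds.** We choose orthonormal axes in which $A=\operatorname{diag}(D_1,\dots,D_k)$ with $0<D_1\le\dots\le D_k$.

For a sequence $x$ of $k$ positive numbers, write $\bar x$ for the vector with components $g_ix_i$. Write $x\prec y$ if $y_i/x_i$ is nondecreasing in $i$; this relation is transitive. If $x\prec y\prec z$, then

$$\cos\angle(\bar x,\bar z)\le\cos\angle(\bar x,\bar y)\,\cos\angle(\bar y,\bar z). \tag{4}$$

This is Chebyshev's inequality [5]. Indeed,

$$(\bar x^T\bar z)\|\bar y\|^2-(\bar x^T\bar y)(\bar y^T\bar z)=\sum_{i<j}\bar y_i^2\,\bar y_j^2\Big(\frac{x_i}{y_i}-\frac{x_j}{y_j}\Big)\Big(\frac{z_i}{y_i}-\frac{z_j}{y_j}\Big)\le0 .$$

All three cosines in (4) are positive.

THEOREM 1. *Let $A$ be symmetric positive definite of order $n+1$, and let $0\le\lambda<\mu\le\infty$. Then $L(\lambda,\mu)<n\pi/2$, and*

$$\frac{\cos\gamma(\lambda)}{\cos\gamma(\mu)}\le\cos\theta(\lambda,\mu)\le\cos^n\frac{L(\lambda,\mu)}{n}. \tag{5}$$

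*Proof.* The first inequality is an identity when $\mu=\infty$. Otherwise it is (4) with $x_i=1/(D_i+\lambda)$, $y_i=1/(D_i+\mu)$ and $z_i=1$.

For the other assertions it suffices to treat $\lambda=0$, $\mu=\infty$, because every arc is the whole path of another problem. If $\mu=\infty$, that problem is $(A+\lambda I,g)$. If $\mu<\infty$, put $\tilde A=(A+\lambda I)(A+\mu I)^{-1}$, which is symmetric positive definite, and observe that

$$\delta\Big(\frac{\lambda+t\mu}{1+t}\Big)=(1+t)(\tilde A+tI)^{-1}\delta(\mu),\qquad 0\le t<\infty .$$

Define positive numbers $h_{ij}$ by $\prod_{l\ne i}(D_l+t)=\sum_{j=0}^n h_{ij}t^j$, and let $p_j$ be the vector with components $g_ih_{ij}$. Then

$$\det(A+tI)\,\delta(t)=p_0+tp_1+\dots+t^np_n. \tag{6}$$

Thus $p_0$ has the direction $u(0)$, and $p_n=g$. Put $\varphi_j=\angle(p_{j-1},p_j)$, so that $0\le\varphi_j<\pi/2$.

We first compare the $\varphi_j$ with the length. For almost every $w$, none of the numbers $w^Tp_j$ vanishes. By Descartes' rule of signs and (6), the number of positive zeros of $w^Tu(t)$ is then at most the number of sign changes in $w^Tp_0,\dots,w^Tp_n$. For standard normal $w$, the numbers $w^Tp_{j-1}$ and $w^Tp_j$ differ in sign with probability $\varphi_j/\pi$. Crofton's formula therefore gives

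$$L(0,\infty)\le\varphi_1+\dots+\varphi_n<n\pi/2. \tag{7}$$

We next compare the $\varphi_j$ with the angle. Fix $i<i'$ and write $\prod_{l\ne i,i'}(D_l+t)=\sum_j q_jt^j$, with $q_{-1}=q_n=0$. Then $h_{ij}=D_{i'}q_j+q_{j-1}$ and $h_{i'j}=D_iq_j+q_{j-1}$. Hence, for $0\le j<n$,

$$h_{i',j+1}h_{ij}-h_{i,j+1}h_{i'j}=(D_{i'}-D_i)(q_j^2-q_{j-1}q_{j+1})\ge0. \tag{8}$$

The last step uses Newton's inequalities [5], by which the coefficients of a polynomial with only negative real zeros satisfy $q_j^2\ge q_{j-1}q_{j+1}$.

By (8), the columns of $(h_{ij})$ form a chain under $\prec$. Applying (4) to $p_0,p_j,p_{j+1}$ for $j=1,\dots,n-1$, we obtain

$$\cos\gamma(0)\le\cos\varphi_1\cos\varphi_2\cdots\cos\varphi_n. \tag{9}$$

Since $\log\cos$ is concave on $[0,\pi/2)$, this product is at most $\cos^n(\sum\varphi_j/n)$. By (7), that is at most $\cos^n(L(0,\infty)/n)$. ∎

THEOREM 2. *Let $n\ge1$ and $0<\gamma_0<\pi/2$. Over all symmetric positive definite problems of order $n+1$ with $\gamma(0)\le\gamma_0$,*

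$$\sup L(0,\infty)=n\arccos\big((\cos\gamma_0)^{1/n}\big). \tag{10}$$

*With no restriction on $\gamma(0)$, the supremum is $n\pi/2$.*

*Proof.* The upper bounds are in Theorem 1. Fix $\varphi\in(0,\pi/2)$, and choose $g$ so that the vectors $v_j=(g_1,\dots,g_j,0,\dots,0)^T$ have lengths $(\cos\varphi)^{1-j}$, for $j=1,\dots,k$. Then $\angle(v_j,v_{j+1})=\varphi$ and $\cos\angle(v_1,g)=\cos^n\varphi$.

Take $D_i=R^{2i}$ and $t_j=R^{2j+1}$. As $R\to\infty$, we have $D_1\delta(0)\to v_1$ and $t_j\delta(t_j)\to v_j$. Consequently $\cos\gamma(0)\to\cos^n\varphi$ and $\liminf L(0,\infty)\ge n\varphi$; by Theorem 1, in fact $L(0,\infty)\to n\varphi$. If $\cos^n\varphi>\cos\gamma_0$, these problems are admissible for large $R$. Letting $\varphi$ increase to $\arccos((\cos\gamma_0)^{1/n})$ proves (10), and letting $\gamma_0\to\pi/2$ proves the last assertion. ∎

For example, with five parameters and $\gamma(0)=85^\circ$, the correction can turn through more than $228^\circ$, but never through $229^\circ$.

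The next theorem relates the angle to the speed without reference to $k$. Let $m$ be the measure with mass $g_i^2$ at $D_i$, and define

$$F_j(\lambda)=\int\frac{dm(x)}{(x+\lambda)^j},\qquad\text{so that}\qquad F_j'=-jF_{j+1}.$$

Writing $c=\cos\gamma$ and $\xi=c'/c$, we have

$$c=\frac{F_1}{\sqrt{F_0F_2}},\qquad \xi=\frac{F_3}{F_2}-\frac{F_2}{F_1},\qquad \sigma^2=\frac{F_4}{F_2}-\frac{F_3^2}{F_2^2}. \tag{11}$$

Two differentiations show that $\rho=F_2^{-1/2}=1/\|\delta\|$ satisfies

$$\rho''=-3\sigma^2\rho. \tag{12}$$

This is the computation behind Reinsch's concavity. An equivalent formula for the speed, as a Schwarzian derivative, occurs for sums of orthogonal polynomials in [2, §3.1.4]. Our observation is that $\cos\gamma$ solves the same equation.

THEOREM 3. *For symmetric positive definite $A$ and $\lambda\ge0$,*

$$c''+3\sigma^2c=0. \tag{13}$$

*If $g$ is not an eigenvector of $A$, then $\cos\gamma$ is strictly concave with positive derivative, and $\gamma$ is strictly convex.*

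*Proof.* Differentiation of (11) gives

$$\xi'=-3\frac{F_4}{F_2}+2\frac{F_3^2}{F_2^2}+2\frac{F_3}{F_1}-\frac{F_2^2}{F_1^2}.$$

Adding $\xi^2$, we find $\xi'+\xi^2=-3\sigma^2$, which is (13).

By (11), $\sigma^2$ is the variance of $1/(x+\lambda)$ under the probability measure proportional to $(x+\lambda)^{-2}dm$. If $g$ is not an eigenvector, then $\sigma>0$ and $0<\gamma<\pi/2$. So $c$ is positive and strictly concave on a half-line, which forces $c'>0$. Finally, (13) can be written $\gamma''\tan\gamma=3\sigma^2-(\gamma')^2$, and $|\gamma'|\le\sigma$. Hence $\gamma''>0$. ∎

Kantorovich's inequality shows that $\cos\gamma(0)\ge\kappa^{-1/2}$ whenever the condition number is at most $\kappa$. In the next theorem, therefore, the value $G=\frac12\log\kappa$ imposes no restriction on the angle.

THEOREM 4. *Let $\kappa>1$, $\ell=\log\kappa$ and $0<G\le\ell/2$. Let $M$ be the supremum of $L(0,\infty)$ over symmetric positive definite problems of all orders with condition number at most $\kappa$ and $\cos\gamma(0)\ge e^{-G}$. Then*

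$$\sqrt{\frac{G(\ell-G)}{3}}\le M\le\sqrt{\frac{G(\ell-G)}{3}}+\frac32. \tag{14}$$

*In particular, with no restriction on the angle, $\ell/\sqrt{12}\le M\le\ell/\sqrt{12}+3/2$.*

*Proof.* Multiplying $A$ by a positive constant only reparametrizes the path, so we may suppose that the spectrum lies in $[1,\kappa]$. Put

$$\Delta(\lambda)=\frac1{1+\lambda}-\frac1{\kappa+\lambda}.$$

The values of $1/(x+\lambda)$ lie in an interval of length $\Delta$. Now $\xi$ is a difference of two weighted means of these values, and $\sigma^2$ is a variance. Together with Theorem 3, this gives

$$0\le\xi\le\Delta,\qquad\sigma\le\Delta/2. \tag{15}$$

The integral of $\Delta$ is $\ell$ over $(0,\infty)$, and at most $\log2$ over each of $(0,1)$ and $(\kappa,\infty)$. Hence these two outer intervals together contribute at most $\log2$ to the rotation. Moreover, the numbers

$$G_0=\int_0^\infty\xi\,d\lambda=-\log\cos\gamma(0),\qquad G_1=\int_1^\kappa\xi\,d\lambda$$

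satisfy $0\le G_1\le G_0\le G$ and $G_0-G_1\le2\log2$.

Multiply $3\sigma^2=-\xi'-\xi^2$ by $\lambda$ and integrate by parts. The boundary terms vanish by (15), so that

$$3\int_0^\infty\lambda\sigma^2\,d\lambda=G_0-\int_0^\infty\lambda\xi^2\,d\lambda. \tag{16}$$

Schwarz's inequality on $(1,\kappa)$ gives

$$L(1,\kappa)^2\le\ell\int_1^\kappa\lambda\sigma^2\,d\lambda,\qquad G_1^2\le\ell\int_1^\kappa\lambda\xi^2\,d\lambda .$$

Put $Y=\sqrt{G(\ell-G)}$. Since $G\le\ell/2$, we have $G\le Y$ and $G_0(\ell-G_0)\le Y^2$. Thus (16) yields

$$\begin{aligned}3L(1,\kappa)^2&\le\ell G_0-G_1^2=G_0(\ell-G_0)+(G_0-G_1)(G_0+G_1)\\&\le Y^2+4Y\log2\le(Y+2\log2)^2 .\end{aligned}$$

The upper bound follows because $(1+2/\sqrt3)\log2<3/2$.

For the lower bound, suppose first that $G<\ell/2$, and put $p=1-2G/\ell\in(0,1)$. Use (11) to define $c$ and $\sigma$ for the continuous measure

$$dm(x)=\frac{\sin\pi p}{\pi}\Big(\frac{\kappa-x}{x-1}\Big)^p dx,\qquad1<x<\kappa .$$

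Identity (12) remains valid. With $s=(\kappa-x)/(x-1)$ and $z=(\kappa+\lambda)/(1+\lambda)$, Euler's beta integral gives

$$F_1(\lambda)=\frac{\sin\pi p}{\pi}\int_0^\infty s^{p-1}\Big(\frac z{z+s}-\frac1{1+s}\Big)ds=z^p-1 .$$

It follows that

$$F_0=\lim_{\lambda\to\infty}\lambda F_1=p(\kappa-1),\qquad F_2=-F_1'=p(\kappa-1)(\kappa+\lambda)^{p-1}(1+\lambda)^{-p-1}.$$

So $\rho$ is a constant multiple of $(1+\lambda)^{(1+p)/2}(\kappa+\lambda)^{(1-p)/2}$, whence $\rho''/\rho=-(1-p^2)\Delta^2/4$. By (12),

$$\int_0^\infty\sigma\,d\lambda=\ell\sqrt{\frac{1-p^2}{12}}=\sqrt{\frac{G(\ell-G)}3}.$$

Since $\kappa^p-1>p(\kappa-1)\kappa^{p-1}$, we also have

$$c(0)=\frac{\kappa^p-1}{p(\kappa-1)\kappa^{(p-1)/2}}>\kappa^{(p-1)/2}=e^{-G}.$$

Now approximate $m$ weakly by finitely supported measures on $[1,\kappa]$, each of which defines a problem. The $F_j$ converge pointwise, so these problems are eventually admissible. By (15) and dominated convergence, their rotations tend to the integral above. The case $G=\ell/2$ follows by a passage to the limit, since $M$ is nondecreasing in $G$. ∎

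**Scale of measurement.** Marquardt recommends scaling the parameters, which amounts to solving $(A+\lambda C)\delta=g$ with $C=\operatorname{diag}(a_{11},\dots,a_{kk})$. Theorems 1–4 then apply to the scaled correction $\delta^*=C^{1/2}\delta$, with $A^*=C^{-1/2}AC^{-1/2}$ and $g^*=C^{-1/2}g$. In the original units the worst case is exactly twice as large.

THEOREM 5. *Over all symmetric positive definite $A$ of order $n+1$ and all $g\ne0$, with $C$ the diagonal part of $A$, the supremum of the total Euclidean rotation of $(A+\lambda C)^{-1}g$ is $n\pi$.*

*Proof.* For almost every $w$, the function $\det(A+\lambda C)\,w^T\delta(\lambda)$ is a nonzero polynomial of degree at most $n$. Crofton's formula gives the upper bound.

Let $A^*$ be tridiagonal, with 1 on the diagonal and $1/4$ beside it. Its eigenvalues are positive and distinct, and every eigenvector has a nonzero first component. By partial fractions, we can choose $g^*$ to make $\det(A^*+\lambda I)\,\delta_1^*(\lambda)$ any nonzero polynomial of degree at most $n$. Choose one with $n$ simple positive zeros, and fix $n+1$ positive values of $\lambda$ at which its sign alternates.

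Put $C=\operatorname{diag}(\varepsilon^2,1,\dots,1)$, $A=C^{1/2}A^*C^{1/2}$ and $g=C^{1/2}g^*$. Then $C$ is the diagonal part of $A$, and $\delta=(\delta_1^*/\varepsilon,\delta_2^*,\dots,\delta_k^*)^T$. As $\varepsilon\to0$, the directions at the chosen values tend alternately to the first unit vector and its negative. The rotation therefore tends to $n\pi$. ∎

**Consequences for the algorithm.** Let $A$ be symmetric positive definite. Suppose one iteration tries the values $\lambda_0<\lambda_1<\dots<\lambda_N$, and let $\theta_j$ be the angle between successive trial corrections. The sum of the $\theta_j$ is at most $L(0,\infty)$, and so obeys the bounds above. Multiplying the first inequalities in (5), and using $\cos x\le e^{-x^2/2}$ on $[0,\pi/2]$, we also get

$$\sum_{j=1}^N\theta_j^2\le2\log\frac{\cos\gamma(\lambda_N)}{\cos\gamma(\lambda_0)}. \tag{17}$$

This limits the number of appreciably different trial directions, whatever the number of parameters.

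Marquardt also proposes to stop raising $\lambda$ once $\gamma$ falls below a criterion angle $\gamma_0\in(0,\pi/2)$. By Theorem 3, the threshold can be found by Newton's method applied to $c(\lambda)=\cos\gamma_0$. From any $\lambda\ge0$ with $\gamma(\lambda)>\gamma_0$, concavity makes the iterates increase to the root without overshooting it. Since $c'>0$, the convergence is ultimately quadratic.

**Application to other problems.** If a system of equations is damped without forming normal equations, $A$ is a Jacobian and need not be symmetric. We call $A$ *accretive* if $x^TAx\ge0$ for all $x$. If a least-squares correction must lie in a closed convex cone $K$, as when parameters are at their bounds, it satisfies $g\in(A+N_K)\delta+\lambda\delta$, where $N_K$ is the normal cone map.

Both situations fall under one definition. A set-valued map $T$ is *monotone* if $(x-x')^T(y-y')\ge0$ whenever $y\in Tx$ and $y'\in Tx'$. It is *positively homogeneous* if $y\in Tx$ implies $ty\in T(tx)$ for all $t>0$. Accretive matrices $A$, and the maps $A+N_K$ formed from them, have both properties.

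THEOREM 6. *Let $T$ be monotone and positively homogeneous, and let $0\le\lambda<\mu<\infty$. Suppose that $\delta(\lambda)$ and $\delta(\mu)$ are nonzero solutions of $g\in T\delta+\lambda\delta$ and $g\in T\delta+\mu\delta$, respectively. Then $\cos\gamma(\mu)>0$, and*

$$\cos\gamma(\lambda)\le\cos\gamma(\mu)\cos\theta(\lambda,\mu). \tag{18}$$

*In particular, $\gamma(\mu)<\gamma(\lambda)$ unless the two corrections have the same direction.*

*Proof.* Write $x=\delta(\lambda)$ and $y=\delta(\mu)$. Replacing $T$ by $T+\lambda I$ and $\mu$ by $\mu-\lambda$, we may suppose that $\lambda=0$. Then $g\in Tx$, and $t(g-\mu y)\in T(ty)$ for every $t>0$.

Monotonicity applied to the values $t=1$ and $t=2$ gives $y^Tg\ge\mu\|y\|^2>0$. Hence $\cos\gamma(\mu)>0$.

Put $r=\|y\|$ and $e=y/r$. Decompose $x=\alpha e+x_\perp$ and $g=\beta e+g_\perp$, with $x_\perp$ and $g_\perp$ perpendicular to $e$. Since $x_\perp^Tg_\perp=x^Tg-\alpha\beta$, inequality (18) is equivalent to $x_\perp^Tg_\perp\le0$. Monotonicity at the points $x$ and $ty$ gives

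$$(\alpha-tr)\big((1-t)\beta+t\mu r\big)+(1-t)\,x_\perp^Tg_\perp\ge0,\qquad t>0. \tag{19}$$

Taking $t=1$ shows that $\alpha\ge r$. If $\alpha>r$, the choice $t=\alpha/r$ gives $x_\perp^Tg_\perp\le0$. If $\alpha=r$, the left side of (19) vanishes at $t=1$, and so must its derivative. This gives $x_\perp^Tg_\perp=-\mu r^2<0$. ∎

For matrices, accretivity is exactly the condition under which Marquardt's conclusion survives the addition of one uncoupled parameter.

THEOREM 7. *Let $A$ be a real matrix of order $k$ with $A+\lambda I$ invertible for all $\lambda>0$. Then $A$ is accretive if and only if, for every $d\ge0$ and every nonzero $g\in\mathbb R^{k+1}$, the angle $\gamma$ of the problem $(\operatorname{diag}(A,d),g)$ is nonincreasing on $(0,\infty)$.*

*Proof.* If $A$ is accretive, so is $\operatorname{diag}(A,d)$, and Theorem 6 applies. If not, choose $z$ and $\lambda>0$ so that $B=A+\lambda I$ satisfies $z^TBz<0$. Then $x=Bz$ satisfies $x^TB^{-1}x<0$.

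Put $s=d+\lambda$ and $g=(Bx,s)$. At this $\lambda$ we have $\delta=(x,1)$ and $\delta'=-(B^{-1}x,1/s)$. The derivative of $\cos\gamma$ has the sign of $(g^T\delta')\|\delta\|^2-(g^T\delta)(\delta^T\delta')$, which equals

$$(x^TBx+s)(x^TB^{-1}x+1/s)-(\|x\|^2+1)\big((Bx)^TB^{-1}x+1\big).$$

This tends to $-\infty$ as $d\to\infty$. For large $d$, therefore, $\gamma$ is increasing at $\lambda$. ∎

THEOREM 8. *For accretive $A$ of order $n+1$, the total rotation is at most $n\pi/2$, and this constant is best possible. For $\kappa>1$, the supremum of the total rotation over invertible accretive matrices of all orders, with ratio of extreme singular values at most $\kappa$, lies between $\frac12\log\kappa$ and $\frac12\log\kappa+\pi/2$.*

*Proof.* The first bound is proved by induction on the order, the path being constant for order one. Choose orthonormal axes with $g$ along the first, and write

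$$A=\begin{pmatrix}a&f^T\\ b&B\end{pmatrix}.$$

The block $B$ is accretive. For $\lambda>0$ we have $\delta_1>0$, and the remaining components of $\delta$ are $-\delta_1(B+\lambda I)^{-1}b$. If $b=0$, the path is constant. Otherwise $u=(\cos\gamma,\,-v\sin\gamma)$, where $v$ is the path of the problem $(B,b)$. Hence $\sigma\le|\gamma'|+\|v'\|$.

By Theorem 6, $\gamma$ is monotone with values in $(0,\pi/2)$, so the first term contributes at most $\pi/2$. By induction the second contributes at most $(n-1)\pi/2$. Theorem 2 shows that the constant cannot be lowered.

Now let the singular values lie in $[1,\kappa]$. Put $y=-\delta'$, so that $\delta=Ay+\lambda y$. The speed $\sigma$ is the area of the parallelogram spanned by $y$ and $\delta$, divided by $\|\delta\|^2$. This area is at most $\|y\|\,\|Ay\|$. By accretivity, $\|\delta\|^2\ge\|Ay\|^2+\lambda^2\|y\|^2$. Thus

$$\sigma\le\frac{\|y\|\,\|Ay\|}{\|Ay\|^2+\lambda^2\|y\|^2}=\frac r{r^2+\lambda^2},\qquad r=\frac{\|Ay\|}{\|y\|}\in[1,\kappa]. \tag{20}$$

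So $\sigma$ is at most $1/(1+\lambda^2)$ on $(0,1)$, at most $1/(2\lambda)$ on $(1,\kappa)$, and at most $\kappa/(\kappa^2+\lambda^2)$ on $(\kappa,\infty)$. Integration gives $\frac12\log\kappa+\pi/2$.

For the lower bound, let $A$ be block diagonal with blocks $\left(\begin{smallmatrix}0&-\omega_i\\ \omega_i&0\end{smallmatrix}\right)$, where $1\le\omega_i\le\kappa$. Then $y^TAy=0$, and (20) is an equality. If $m$ places at $\omega_i$ the squared norm of the corresponding block of $g$, then

$$\|y\|^2=\int\frac{dm(\omega)}{(\omega^2+\lambda^2)^2},\qquad\|Ay\|^2=\int\frac{\omega^2\,dm(\omega)}{(\omega^2+\lambda^2)^2}.$$

Let $m$ tend weakly to Lebesgue measure on $[1,\kappa]$. Substitute $\omega=\lambda\tan\psi$, so that $\psi$ runs from $\alpha=\arctan(1/\lambda)$ to $\beta=\arctan(\kappa/\lambda)$. In the limit, (20) becomes $2\lambda\sigma=\sqrt{1-E^2}$, where $E$ is the mean of $\cos2\psi$ over $[\alpha,\beta]$, namely

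$$E=\cos(\alpha+\beta)\,\frac{\sin(\beta-\alpha)}{\beta-\alpha}.$$

Therefore the limiting speed satisfies

$$\sigma\ge\frac{\sin(\alpha+\beta)}{2\lambda}=\frac{1+\kappa}{2\sqrt{(1+\lambda^2)(\kappa^2+\lambda^2)}}\ge\frac{\Delta(\lambda)}2 .$$

Since $\Delta$ has integral $\log\kappa$, Fatou's lemma completes the proof. ∎

Symmetry cannot be dropped from the second inequality in (5). Take $g=(1,0,0)^T$ and the invertible accretive matrix

$$A=\begin{pmatrix}1&-\varepsilon&0\\ \varepsilon&0&-1\\0&1&0\end{pmatrix}.$$

The point $(\delta_2,\delta_3)/\delta_1=\varepsilon(-\lambda,1)/(1+\lambda^2)$ describes a semicircle of diameter $\varepsilon$. Hence $L(0,\infty)/\gamma(0)\to\pi/2$ as $\varepsilon\to0$, whereas (5) would allow at most $\sqrt2$ in the limit. For nonlinear $T$ we claim no bound on the total rotation.

**Conclusion.** For symmetric positive definite matrices, every turn of the damped correction brings it closer to the direction of steepest descent by at least the amount stated in (5), and that amount is sharp. The worst total rotation is known exactly in terms of the order and the initial angle. In terms of the condition number and the initial angle, it is known to within an additive constant. The monotonicity of the angle itself requires neither symmetry nor linearity, and holds for every positively homogeneous monotone operator.
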